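# ZO-AdaBound: A Short Convergence Proof with the Correct Rate

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Zeroth-order (ZO) methods minimize a function from its values alone, usually by feeding finite differences to a first-order optimizer. ZO-AdaMM [3] does this for a variant of Adam. In [4], Chua and Yin do it for AdaBound [10], which clips each coordinate of the learning rate to an interval $[\eta_l(t),\eta_u(t)]$. Their main result, Proposition 10, asserts an $O(d^2/T)$ nonconvex convergence rate in $d$ variables after $T$ iterations.

Their argument follows [2], [3]. It introduces an auxiliary sequence of iterates, imports a descent lemma for that sequence, and then untangles the learning rate from the current sample.

Shorter arguments exist in neighboring settings. The closest is in [1], where the authors avoid the auxiliary sequence by summing the momentum by parts. Their nonconvex theorem concerns AMSGrad, whose learning rates are monotone, and the author of [11] points out that those of AdaBound need not be. The authors of [8] give a short proof that covers AdaBound, but require small steps and a momentum parameter approaching one. First-order nonconvex AdaBound is also studied in [9]. Is there a short proof under just the hypotheses of [4]?

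## II. Our Contributions

**Proposition 10 of [4] is false as stated, so it cannot be proved verbatim.** A factor of $\log T$ is missing. We give a counterexample that works in every dimension, for every momentum parameter, and for the bound functions proposed in [4] (Proposition 6).

We prove the corrected statement **with the same hypotheses and constants**. The only change is that the last term is multiplied by $H_T=\sum_{t=1}^T1/t$ (Proposition 5). The resulting rate is $O(d^2\log T/T)$, and the counterexample attains it.

The proof rests on one identity and one application of the descent inequality, and it uses no lemma of [3] or [4]. The summation by parts is the idea of [1]. Comparing a learning rate with a surrogate independent of the current sample is also a known device; see [5]. Our simplification is to sum by parts against the *deterministic scalar* $\eta_u(t)/\sqrt t$. Unbiasedness then applies exactly, and all effects of adaptivity fall into one summable error. The upper bound needs no auxiliary iterates, monotonicity, or variance recursion.

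## III. Preliminaries

### A. ZO Oracle Gradients

The objective is $f(\mathbf x)=\mathbb E_\xi f(\mathbf x;\xi)$ on $\mathbb R^d$. Iteration $t$ draws a sample $\xi_t$ and a uniform unit vector $\mathbf u_t$, independently of each other and of the past. With $f_t=f(\cdot\,;\xi_t)$, the gradient estimate is

$$\mathbf g_t=\frac d\mu\big(f_t(\mathbf x_t+\mu\mathbf u_t)-f_t(\mathbf x_t)\big)\mathbf u_t,\qquad \mu=\frac1{\sqrt{Td}}.\tag{1}$$

Let $f_\mu(\mathbf x)=\mathbb E f(\mathbf x+\mu\mathbf y)$, where $\mathbf y$ is uniform in the unit ball, and put $\mathbf h_t=\nabla f_\mu(\mathbf x_t)$.

### B. Notation

Unmarked norms are Euclidean or operator norms, and scalar functions act on vectors by coordinates. The symbol $\mathbb E_t$ denotes expectation given the first $t-1$ iterations. We shorten $\beta_1$ and $L_g$ of [4] to $\beta\in[0,1)$ and $L$, and set $b=\beta/(1-\beta)$.

## IV. ZO-AdaBound

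Without constraints, the method of [4] reads as follows.

**Algorithm 1** ZO-AdaBound on $\mathbb R^d$

Given $\mathbf x_1$ and $\mathbf m_0=\mathbf v_0=0$, compute for $t=1,\dots,T$:

$$\begin{aligned}
\mathbf m_t&=\beta\mathbf m_{t-1}+(1-\beta)\mathbf g_t,\\
\mathbf v_t&=\beta_2\mathbf v_{t-1}+(1-\beta_2)\mathbf g_t^2,\\
\mathbf N_t&=t^{-1/2}\operatorname{diag}\big(\mathrm{Clip}(\alpha_t/\sqrt{\mathbf v_t},\eta_l(t),\eta_u(t))\big),\\
\mathbf x_{t+1}&=\mathbf x_t-\mathbf N_t\mathbf m_t.
\end{aligned}$$

All we use about $\mathbf N_t$ is that it is diagonal, with entries $n_{t,i}\in[\eta_l(t)/\sqrt t,\ \eta_u(t)/\sqrt t]$ determined by the first $t$ iterations.

## V. Convergence Analysis

The standing assumptions are those of [4].

- **A1**: Each $\nabla f_t$ is $L$-Lipschitz.
- **A2**: $\|\nabla f_t(\mathbf x)\|_\infty\le\kappa$ for all $\mathbf x$.
- **A3**: The bound functions are deterministic and nonnegative, $\eta_l(t)\le\eta_u(t)\le R_\infty$ for $t\ge1$, and
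$$\sum_{t\ge1}\delta_t\le M,\qquad\text{where }\delta_t:=|\eta_u(t)-\eta_l(t-1)|/\sqrt t.$$

For example, $\delta_t=O(t^{-3/2})$ for the functions proposed in [4, Lemma 8],

$$\eta_l(t)=1-\frac1{1+\gamma t},\qquad\eta_u(t)=1+\frac1{\gamma t},\qquad\gamma>0.\tag{2}$$

As in [4], $G_{zo}$ is a bound on all $\|\mathbf g_t\|_\infty$. Set $a_t=\eta_u(t)/\sqrt t$ for $t\le T$, and

$$a_{T+1}=0,\qquad Q_T=\sum_{t=1}^Ta_t^2\le R_\infty^2H_T,\qquad\rho=\min\{\eta_l(0),R_\infty\}.$$

Note that $\rho=0$ for (2). From now on, sums over $t$ run from $1$ to $T$ unless marked otherwise. All proofs are in the Appendix.

### A. Preliminary Lemmas

The first lemma collects standard properties of the estimator; compare [7], [3].

**Lemma 1.** *The gradient of $f_\mu$ is $L$-Lipschitz, and*

$$\mathbb E_t\mathbf g_t=\mathbf h_t,\qquad\|\mathbf h_t\|_\infty\le\kappa,\qquad\|\nabla f(\mathbf x_t)-\mathbf h_t\|^2\le\frac{dL^2}{4T}.\tag{3}$$

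*Moreover, $\|\mathbf g_t\|,\|\mathbf m_t\|\le d^{3/2}\kappa$, $\|\mathbf m_t\|_\infty\le G_{zo}$, and $\mathbb E\|\mathbf m_t\|^2\le\sigma^2$, where*

$$\sigma:=\min\Big\{d^{3/2}\kappa,\ d\kappa+\tfrac L2\sqrt{d/T}\Big\}.$$

The next lemma writes a plain stochastic gradient step as the actual step, plus a telescoping term, plus a summable error.

**Lemma 2.** *There are diagonal matrices $\mathbf P_t$ and deterministic numbers $\varepsilon_t\ge\max\{\|\mathbf P_t\|,\|a_t\mathbf I-\mathbf N_t\|\}$ such that*

$$a_t\mathbf g_t=\mathbf N_t\mathbf m_t+b(a_{t+1}\mathbf m_t-a_t\mathbf m_{t-1})+\mathbf P_t\mathbf m_t,\qquad\sum_t\varepsilon_t\le\frac{\rho+2M}{1-\beta}.\tag{4}$$

Taking the inner product with $\mathbf h_t$ gives the central estimate.

**Lemma 3.** *Suppose $f_\mu(\mathbf x_1)-\inf f_\mu\le D_f$, and let $K=\max_{t\le T}\mathbb E\sum_i|h_{t,i}m_{t,i}|$. Then*

$$X:=\sum_ta_t\mathbb E\|\mathbf h_t\|^2\le D_f+\frac{1+\beta}{2(1-\beta)}L\sigma^2Q_T+\frac{\rho+2M}{1-\beta}K.\tag{5}$$

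### B. Unconstrained Nonconvex Optimization

Let $R$ be an independent uniform index in $\{1,\dots,T\}$. The convergence measure of [4] is

$$\mathbb E\|\mathbf N_R^{1/2}\nabla f(\mathbf x_R)\|^2=\frac{V_T}T,\qquad V_T:=\sum_t\mathbb E\|\mathbf N_t^{1/2}\nabla f(\mathbf x_t)\|^2.$$

Assuming $f_\mu(\mathbf x)-\min f_\mu\le D_f$, Proposition 10 of [4] asserts that $V_T\le B+C$, where

$$B=\frac{R_\infty dL^2}2+6dM\Big(\frac{\kappa G_{zo}}{1-\beta}+\kappa^2\Big)+2D_f,\qquad C=\frac{4+5\beta^2}{(1-\beta)^2}Ld^2\kappa^2R_\infty^2.$$

We first obtain the correct rate, using the bound $D_f$ only at the starting point.

**Proposition 4.** *Assume **A1**–**A3** and $f_\mu(\mathbf x_1)-\inf f_\mu\le D_f$. With $G=\min\{G_{zo},d\kappa\}$,*

$$V_T\le\frac{R_\infty dL^2}2+\frac{(4M+2\rho)\,d\kappa G}{1-\beta}+2D_f+\frac{9(1+\beta)}{4(1-\beta)}Ld^2\kappa^2Q_T.\tag{6}$$

*In particular, $V_T/T=O(d^2H_T/T)$, with no dependence on $d$ hidden in $G_{zo}$.*

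Matching the constants of [4] takes only a little more arithmetic.

**Proposition 5** (Proposition 10 of [4], corrected)**.** *Assume **A1**–**A3** and $f_\mu(\mathbf x)-\inf f_\mu\le D_f$ for all $\mathbf x$. Then, for every $T\ge1$,*

$$\mathbb E\|\mathbf N_R^{1/2}\nabla f(\mathbf x_R)\|^2\le\frac{B+C\,H_T}{T}.\tag{7}$$

*If $\eta_l(0)=0$, as in (2), the bound $D_f$ is needed only at $\mathbf x_1$.*

*Remark 1.* The measure carries the weight $\mathbf N_t$, which decays with $t$. If $\eta_l(t)\ge c>0$ for $t\ge1$, then $\mathbb E\|\nabla f(\mathbf x_R)\|^2\le V_T/(c\sqrt T)$. The unweighted rate is thus $O(d^2\log T/\sqrt T)$.

### C. A Matching Lower Bound

Let $\xi$ be uniform on $\{-1,1\}^d$, and take

$$f(\mathbf x;\xi)=\sum_{i=1}^d(1-\cos x_i)+\langle\xi,\mathbf x\rangle.\tag{8}$$

Both $f$ and $f_\mu$ take values in $[0,2d]$. The hypotheses on the objective therefore hold with $L=1$, $\kappa=2$, $D_f=2d$, and $G_{zo}=2d^{3/2}$, none of which depends on $T$.

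**Proposition 6.** *For the objective (8), any $\mathbf x_1$, and any bound functions satisfying **A3**,*

$$V_T\ge\frac{d^2}3Q_T-C_0,$$

*where $C_0$ depends only on $d,\beta,R_\infty$, and $M$.*

For (2) we have $Q_T\ge H_T$. Hence $V_T\to\infty$ while $B+C$ stays fixed, which disproves Proposition 10 of [4]. The growth $d^2\log T$ also matches the upper bound.

*Remark 2.* The logarithm is lost in equation (38) of [4], where the factor $1/t$ from its Lemma 9 becomes $1/T$ before summation. That proof also ends with $d^3$ where the statement has $d^2$. Proposition 5 shows that the stated power $d^2$ is correct. Logarithms from $\sum 1/t$ are familiar in first-order upper bounds [1], [2], and related lower bounds for SGD appear in [6].

## VI. Conclusions and Future Work

A single comparison with a deterministic step size yields the nonconvex guarantee for ZO-AdaBound. Under **A3**, Propositions 4 and 6 show that an $O(1/T)$ rate holds for all admissible objectives exactly when $\sum_{t\ge1}\eta_u(t)^2/t<\infty$. For the standard bound functions, the sharp rate is $d^2\log T/T$. We have not treated the separate convex regret bound of [4]. It would be interesting to adapt (4) to projected updates.

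## Appendix

### A. Proof of Lemma 1

*Proof.* The gradients of $f$ and $f_\mu$ are averages of translates of $\nabla f(\cdot\,;\xi)$, so they inherit **A1** and **A2**. The area of the unit sphere is $d$ times the volume of the unit ball, so the divergence theorem gives

$$\mathbb E_{\mathbf y}\nabla f_t(\mathbf x+\mu\mathbf y)=\frac d\mu\,\mathbb E_{\mathbf u}[f_t(\mathbf x+\mu\mathbf u)\mathbf u].$$

Since $\mathbb E\mathbf u=0$, this yields $\mathbb E_t\mathbf g_t=\mathbf h_t$. Also,

$$\|\nabla f(\mathbf x_t)-\mathbf h_t\|\le L\mu\,\mathbb E\|\mathbf y\|=\frac{L\mu d}{d+1}\le\frac{L\mu d}2,$$

which completes (3).

By **A2**, $f_t$ is $\sqrt d\kappa$-Lipschitz, so $\|\mathbf g_t\|\le d^{3/2}\kappa$. By **A1**,

$$\|\mathbf g_t\|\le d\,|\langle\nabla f_t(\mathbf x_t),\mathbf u_t\rangle|+dL\mu/2.$$

The inner product has second moment $\mathbb E\|\nabla f_t(\mathbf x_t)\|^2/d\le\kappa^2$, so Minkowski's inequality gives $\mathbb E\|\mathbf g_t\|^2\le\sigma^2$. Finally, $\mathbf m_t$ is a deterministic convex combination of $0,\mathbf g_1,\dots,\mathbf g_t$ and inherits their bounds. □

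### B. Proof of Lemma 2

*Proof.* Since $\mathbf g_t=(1+b)\mathbf m_t-b\mathbf m_{t-1}$, the identity holds with

$$\mathbf P_t=(a_t\mathbf I-\mathbf N_t)+b(a_t-a_{t+1})\mathbf I.$$

For $t\le T$, the clip gives

$$a_{t+1}-\delta_{t+1}\le\frac{\eta_l(t)}{\sqrt{t+1}}\le n_{t,i}\le a_t.$$

Thus $w_t:=a_t-a_{t+1}+\delta_{t+1}$ satisfies $\|a_t\mathbf I-\mathbf N_t\|\le w_t$ and $|a_t-a_{t+1}|\le w_t+\delta_{t+1}$. We may therefore take $\varepsilon_t=(1+b)w_t+b\delta_{t+1}$. Since $a_1\le\rho+\delta_1$, telescoping gives $\sum_tw_t\le\rho+M$. Hence $\sum_t\varepsilon_t\le(1+b)(\rho+2M)$. □

### C. Proof of Lemma 3

*Proof.* Take the inner product of (4) with $\mathbf h_t$ and sum. Because $\mathbf m_0=0$ and $a_{T+1}=0$,

$$\sum_ta_t\langle\mathbf h_t,\mathbf g_t\rangle=\sum_t\Big[\langle\mathbf h_t,\mathbf N_t\mathbf m_t\rangle+ba_{t+1}\langle\mathbf h_t-\mathbf h_{t+1},\mathbf m_t\rangle+\langle\mathbf h_t,\mathbf P_t\mathbf m_t\rangle\Big].$$

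As $a_t$ is deterministic, the left side has expectation $X$. The vector $\mathbf N_t\mathbf m_t=\mathbf x_t-\mathbf x_{t+1}$ has norm at most $a_t\|\mathbf m_t\|$. Since $\nabla f_\mu$ is $L$-Lipschitz and $\mathbf P_t$ is diagonal,

$$\begin{aligned}
\langle\mathbf h_t,\mathbf N_t\mathbf m_t\rangle&\le f_\mu(\mathbf x_t)-f_\mu(\mathbf x_{t+1})+\tfrac L2a_t^2\|\mathbf m_t\|^2,\\
\langle\mathbf h_t-\mathbf h_{t+1},\mathbf m_t\rangle&\le La_t\|\mathbf m_t\|^2,\\
\mathbb E\langle\mathbf h_t,\mathbf P_t\mathbf m_t\rangle&\le\varepsilon_tK.
\end{aligned}$$

Take expectations, telescope, and use $\sum_ta_ta_{t+1}\le Q_T$. The result is

$$X\le D_f+(\tfrac12+b)L\sigma^2Q_T+K\sum_t\varepsilon_t,$$

which gives (5). □

### D. Proof of Proposition 4

*Proof.* If $L^2\ge2T\kappa^2$, then $V_T\le TR_\infty d\kappa^2\le R_\infty dL^2/2$, and we are done.

Otherwise $\sigma\le\frac32d\kappa$. Indeed, $\sigma=\kappa$ when $d=1$, and $\sigma\le d\kappa+\kappa\sqrt{d/2}\le\frac32d\kappa$ when $d\ge2$. Lemma 1 also gives

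$$K\le\min\{d\kappa G_{zo},\sqrt d\kappa\sigma\}\le d\kappa G.$$

Finally, $n_{t,i}\le a_t\le R_\infty$ and (3) imply

$$V_T\le\sum_ta_t\mathbb E\|\nabla f(\mathbf x_t)\|^2\le2X+\frac{R_\infty dL^2}2.\tag{9}$$

Inserting (5) proves (6). □

### E. Proof of Proposition 5

*Proof.* If $\eta_l(0)=0$, then $\rho=0$, and (6) implies (7) because $\frac94(1-\beta^2)\le4+5\beta^2$.

For general $\eta_l(0)$, we may again assume $\sigma\le\frac32d\kappa$. The descent inequality at $\mathbf x_t-\mathbf h_t/L$ gives $\|\mathbf h_t\|^2\le2LD_f$. Put $S=\sum_ta_t$.

If $T\le4$, then $S^2\le TQ_T\le4R_\infty^2H_T$, so

$$X\le S\sqrt d\kappa\sqrt{2LD_f}\le D_f+\tfrac12Ld\kappa^2S^2\le D_f+\tfrac12CH_T.$$

Now (9) gives (7).

If $T\ge5$, then $S\le\frac23R_\infty T$, because the average of $t^{-1/2}$ over $t\le T$ decreases with $T$ and is below $0.65$ at $T=5$. Using $\|\mathbf p+\mathbf q\|^2\le\frac32\|\mathbf p\|^2+3\|\mathbf q\|^2$ therefore improves (9) to

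$$V_T\le\tfrac32X+\tfrac12R_\infty dL^2.$$

The part of (5) containing $\rho$ satisfies

$$\frac{\rho K}{1-\beta}\le\frac{R_\infty\sigma\sqrt{2LD_f}}{1-\beta}\le\frac{D_f}3+\frac{3L\sigma^2R_\infty^2}{2(1-\beta)^2}.$$

Using $K\le d\kappa G_{zo}$ in the remaining part, we obtain

$$V_T\le\frac{R_\infty dL^2}2+\frac{3dM\kappa G_{zo}}{1-\beta}+2D_f+\frac{27}{16}(H_T+3)\frac{Ld^2\kappa^2R_\infty^2}{(1-\beta)^2}.$$

Since $H_T\ge\frac{137}{60}>\frac{81}{37}$, we have $\frac{27}{16}(H_T+3)\le4H_T$, and (7) follows. □

### F. Proof of Proposition 6

*Proof.* All implied constants depend only on $d,\beta,R_\infty$, and $M$. By Lemma 1, $\mathbf g_t$ and $\mathbf m_t$ are $O(1)$. Put $s_t=\|\nabla f(\mathbf x_t)\|=\|\sin\mathbf x_t\|$.

By symmetry of the ball, $\mathbf h_t=\mathbb E[\cos(\mu y_1)]\sin\mathbf x_t$. Moreover, $\mathbf g_t=d(\langle\xi_t,\mathbf u_t\rangle+q_t)\mathbf u_t$, where $q_t$ does not depend on $\xi_t$. Given $\mathbf u_t$ and the past, $\langle\xi_t,\mathbf u_t\rangle$ has mean zero and variance one. Therefore

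$$\|\mathbf h_t\|\le s_t,\qquad\mathbb E_t\|\mathbf g_t\|^2\ge d^2.\tag{10}$$

Let $\mathbf z_t=\mathbf x_t-ba_t\mathbf m_{t-1}$, a variant of the shifted iterate used in [2]. It is determined by the first $t-1$ iterations, and $\|\sin\mathbf z_t\|\le s_t+O(a_t)$. By (4),

$$\mathbf z_{t+1}=\mathbf z_t-a_t\mathbf g_t+\mathbf P_t\mathbf m_t.$$

The function $\varphi(\mathbf z)=\|\sin\mathbf z\|^2$ takes values in $[0,d]$ and has bounded derivatives of orders one to three. Taylor's formula gives

$$\varphi(\mathbf z_{t+1})-\varphi(\mathbf z_t)=-a_t\langle\sin2\mathbf z_t,\mathbf g_t\rangle+a_t^2\sum_i\cos(2z_{t,i})\,g_{t,i}^2+O(a_t^3+\varepsilon_t).$$

Apply $\mathbb E_t$, and use (10) together with $|\sin2z|\le2|\sin z|$ and $\cos2z\ge1-2|\sin z|$:

$$\begin{aligned}
\mathbb E_t\varphi(\mathbf z_{t+1})-\varphi(\mathbf z_t)&\ge d^2a_t^2-2a_ts_t^2-O(a_t^2s_t+a_t^3+\varepsilon_t)\\
&\ge d^2a_t^2-3a_ts_t^2-O(a_t^3+\varepsilon_t).
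\end{aligned}$$

The second line uses $c\,a_t^2s_t\le a_ts_t^2+c^2a_t^3/4$, valid for any constant $c$.

Both $\sum_ta_t^3\le R_\infty^3\sum_tt^{-3/2}$ and $\sum_t\varepsilon_t$ are $O(1)$. Taking expectations and summing therefore yields

$$3\sum_ta_t\mathbb Es_t^2\ge d^2Q_T-O(1).$$

Finally, $n_{t,i}\ge a_t-\varepsilon_t$ and $s_t^2\le d$, so

$$V_T\ge\sum_ta_t\mathbb Es_t^2-d\sum_t\varepsilon_t\ge\frac{d^2}3Q_T-O(1).$$

□
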